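# Nonparametric Maximum Likelihood in Nearly Linear Time by Natural Gradient with Clipped Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric maximum likelihood estimator (NPMLE) of a mixture is usually computed by fitting the weights of a large dictionary of densities. For general dictionaries, existing guarantees need polynomially many passes over the likelihood matrix to bring the optimization error down to the statistical error. This paper shows that polylogarithmically many passes suffice. The algorithm, called NG-CR, freezes a clipped gradient and solves the natural gradient sub-problem by stochastic multiplicative updates. Given $n$ observations, it comes within $\varepsilon$ of the average log-likelihood of every $k$-component mixture in $\tilde{\mathcal O}(1+k/(n\varepsilon))$ passes, however large the likelihood ratios are. The size of the dictionary enters the number of passes only logarithmically. Together with a sparsification argument, this gives, for every dictionary, a nearly linear time estimator that attains the entropy-integral rate of the exact NPMLE up to an absolute constant.

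## 1 Introduction

Nonparametric mixture models [14] are a basic tool in density estimation and empirical Bayes inference [16], and their likelihood also arises in emission tomography [25]. Let $p_1,\dots,p_M$ be known probability densities, for example a kernel placed at the points of a fine grid. For a nonnegative vector $x$, write $p_x=\sum_i x_ip_i$. Observations $Y_1,\dots,Y_n$ define the likelihood matrix $A=(a_{ji})$ with $a_{ji}=p_i(Y_j)$, whose rows are denoted $a_j$. The NPMLE over the dictionary solves

$$
\min_{x\in\Delta_M}\ f(x):=-\frac1n\sum_{j=1}^n\log\langle a_j,x\rangle, \tag{1.1}
$$

where $\Delta_M$ is the probability simplex. The input size is $|A|:=M+\mathrm{nnz}(A)$, where $\mathrm{nnz}(A)$ counts the nonzero entries. A *pass* means $\mathcal O(|A|)$ operations.

Problem (1.1) is convex, but its gradient is unbounded and its Hessian is typically singular. Moreover, the statistical error can be as small as $\mathrm{polylog}(n)/n$ even when $M$ exceeds $n$. A guarantee that is polynomial in $1/\varepsilon$ or in $M$ therefore costs many passes at the accuracy of interest. This raises the following question:

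*Can the statistical accuracy of the NPMLE be reached in nearly linear time, for every dictionary?*

To the best of our knowledge the question has been open. We answer it affirmatively, after reviewing what is known.

### 1.1 Related works

**Batch methods.** The EM algorithm [18, 25, 6] has error at most $(\log M)/t$ after $t$ passes [11]. Bregman gradient descent with the logarithmic barrier needs $\tilde{\mathcal O}(M/\varepsilon)$ passes [3], and the Frank–Wolfe method of [30] needs $\tilde{\mathcal O}(n/\varepsilon)$. Second-order solvers [16, 15, 29] are effective in practice, and the last two exploit low rank or sparsity, but they have no nearly linear time guarantee. For univariate Gaussian mixtures with a subgaussian mixing law, the NPMLE has $\mathcal O(\log n)$ atoms with high probability [23]. Certified computation for the univariate Gaussian kernel is studied in [22].

**Stochastic methods.** Soft-Bayes [21, 19] and stochastic dual averaging with the logarithmic barrier [26] use $\tilde{\mathcal O}(M/\varepsilon^2)$ sampled rows. Variance reduction for (1.1) is raised as a research direction in [26]. The variance-reduced Bregman methods of [7, 28] depend on additional regularity parameters of the kernel. Online portfolio algorithms with regret $\tilde{\mathcal O}(M)$, such as [12, 31], use $\tilde{\mathcal O}(M/\varepsilon)$ rows after online-to-batch conversion. These row counts grow with the whole dictionary, even if the solution uses only a few of its elements.

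**Stochastic solution of natural gradient sub-problems.** Our starting point is the analysis of natural policy gradient by Feng, Wei and Chen [8]. They hold a gradient estimate fixed and solve the Fisher system by SGD. The inner error is then proportional to the size of the direction being computed, so the outer ascent term absorbs it [8, Lemmas 4.5 and 4.8]. Related mechanisms appear in the online Newton method of [2] and in SVRG [13]. The argument of [8] requires bounded scores and a uniformly positive definite Fisher matrix. Neither is available in (1.1).

### 1.2 Main contributions

This paper contains two results.

- **Optimization.** We propose a natural gradient method with clipped ratios (NG-CR). It matches the objective value of any $u\in\Delta_M$ up to $\varepsilon$ in $\tilde{\mathcal O}(1+k(u)/(n\varepsilon))$ passes (Theorem 3.1). Here $k(u)$ is at most the support size of $u$ and at most the rank of $A$. The absorption argument of [8] is carried out for each coordinate separately, after clipping at every dyadic level. A logarithmic potential then controls the clipped mass. Table 1 gives a comparison.

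- **Estimation.** For every dictionary, NG-CR attains in polylogarithmically many passes the Hellinger rate that the theory of Wong and Shen [27] gives for the exact maximizer (Theorem 3.2). Only an absolute constant is lost in this rate, and the parameters of the algorithm depend only on $n$ and $M$. The link is Lemma 4.5, which shows that small entropy forces every mixture to have a sparse approximation.

**Table 1.** Time to reach error $\varepsilon$ in (1.1) when a minimizer $u$ has $k(u)\le k$, with logarithmic factors omitted. One can always take $k\le\min\{n,M\}$. The last column is for dense $A$.

| Algorithm | Time | Passes at $\varepsilon=k/n$ |
|---|---|---|
| EM [6, 11] | $\lvert A\rvert/\varepsilon$ | $n/k$ |
| Bregman gradient [3] | $M\lvert A\rvert/\varepsilon$ | $nM/k$ |
| Frank–Wolfe [30] | $n\lvert A\rvert/\varepsilon$ | $n^2/k$ |
| Soft-Bayes, dual averaging [19, 26] | $M^2/\varepsilon^2$ | $nM/k^2$ |
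| **NG-CR** | $\lvert A\rvert\,(1+k/(n\varepsilon))$ | $1$ |

### 1.3 Paper organization

Section 2 introduces the complexity measure and the sub-problem. Section 3 presents NG-CR and the two theorems, which are proved in Section 4. Section 5 discusses limitations and further questions. The technical lemmas are proved in Section 6.

## 2 Preliminaries

Throughout, $n,M\ge2$, and $A$ is nonnegative with no zero row. The function $f$ is defined by (1.1) on the whole nonnegative orthant. We write $\mathbb E_j$ for the average over $j\in[n]$, $\|u\|_0$ for the support size of $u$, and $\log_+=\max\{\log,0\}$. Inequalities between vectors are entrywise, and $\lesssim$ hides absolute constants. Arithmetic operations, logarithms and the draw of a random index have unit cost.

### 2.1 Effective number of components

**Definition 2.1.** For $u\in\Delta_M$ with $f(u)<\infty$, let

$$
k(u)=\sum_{i=1}^M\ \max_{j\in[n]}\frac{u_ia_{ji}}{\langle a_j,u\rangle}.
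$$

Each component is thus counted by the largest posterior probability it receives at any observation. Lemma 4.1 shows that $1\le k(u)\le\min\{\|u\|_0,\operatorname{rank}A\}$.

### 2.2 Natural gradient for mixture weights

For a positive vector $z$, define the likelihood ratios

$$
\rho_{ji}(z)=\frac{a_{ji}}{\langle a_j,z\rangle}\le\frac1{z_i}.
$$

Then $-\nabla f(z)=g:=\mathbb E_j\rho_j$, and the empirical Fisher matrix $\mathbb E_j\rho_j\rho_j^{\mathsf T}$ equals $\nabla^2f(z)$. Problem (1.1) is equivalent to minimizing $f(x)+\|x\|_1$ over $x\ge0$. The natural gradient step for this problem moves towards a solution of

$$
\min_{y\ge0}\ \frac12\,\mathbb E_j\big(\langle\rho_j,y\rangle-1\big)^2-\langle g-\mathbf 1,\,y-z\rangle .
$$

With $r_j=\langle\rho_j,y\rangle$, such a solution satisfies

$$
\mathbb E_j\big[\rho_{ji}(r_j-1)\big]\ge g_i-1\qquad\text{for all }i. \tag{2.1}
$$

As in [8], the right-hand side is frozen, while the term to be sampled vanishes at $y=z$. Since the Fisher matrix may be singular, we do not try to approximate $y$ itself. We establish an approximate version of the inequalities (2.1).

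### 2.3 Clipped likelihood ratios

A stochastic solver for (2.1) needs a small step size in any coordinate whose ratios are large. The appropriate scale is unknown, so we keep one copy of each coordinate for each scale. Given an integer $T\ge2$, set

$$
L=\log(eMT),\qquad \mathcal R=\big\{1,2,4,\dots,2^{\lceil\log_2(MT)\rceil}\big\},
$$

and note that $|\mathcal R|\le2L$. For $\alpha=(i,R)\in[M]\times\mathcal R$, define

$$
b_{j\alpha}(z)=\min\{\rho_{ji}(z),R\},\qquad g_\alpha(z)=\mathbb E_j\,b_{j\alpha}(z). \tag{2.2}
$$

We also replace $(r-1)/2$ by the bounded residual

$$
\beta(r)=\frac{r-1}{r+1}\in[-1,1),\qquad r\ge0 .
$$

## 3 NG-CR and Its Guarantees

### 3.1 NG-CR

The method is given in Algorithm 1. Each outer iteration computes the clipped gradient once, calls Algorithm 2 for a target $y$, and moves a quarter of the way to it.

---

**Algorithm 1: Natural Gradient with Clipped Ratios (NG-CR)**

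**Input:** the matrix $A$ and an inner length $T\ge2$.

1. Set $S=\lceil16L^2\rceil$ and $z^1=\frac{1+1/T}{M}\mathbf 1$.
2. For $s=1,\dots,S$, compute $y^s=\text{NG-Prod}(z^s)$ and set
$$z^{s+1}=\tfrac34z^s+\tfrac14\Big(y^s+\tfrac1{MT}\mathbf 1\Big).$$
3. Choose $\hat s\in\arg\min_{1\le s\le S+1}f(z^s)$.

**Output:** $\hat x=z^{\hat s}/(1+1/T)$.

---

**Algorithm 2: NG-Prod**

**Input:** a positive vector $z$.

1. Compute all $g_\alpha=g_\alpha(z)$, and let $\mathcal I=\{\alpha:g_\alpha\ge1/3\}$.
2. For $\alpha=(i,R)\in\mathcal I$, set $\mu_\alpha=\frac12(1-1/g_\alpha)$ and $v^1_\alpha=1/R$.
3. For $t=1,\dots,T$, let $w^t=v^t/\|v^t\|_1$ and write $r^t_j=\sum_{\alpha\in\mathcal I}w^t_\alpha b_{j\alpha}(z)$. Draw $j_t$ uniformly from $[n]$, and for $\alpha=(i,R)\in\mathcal I$ set
$$v^{t+1}_\alpha=v^t_\alpha(1+\xi^t_\alpha),\qquad \xi^t_\alpha=\frac{b_{j_t\alpha}(z)}{8R}\big(\mu_\alpha-\beta(r^t_{j_t})\big).$$

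**Output:** $y\in\Delta_M$ with $y_i=\frac1T\sum_{t=1}^T\sum_{R:(i,R)\in\mathcal I}w^t_{(i,R)}$.

---

By induction, every outer iterate satisfies

$$
z\ge\frac1{MT}\mathbf 1,\qquad\|z\|_1=1+\frac1T. \tag{3.1}
$$

Hence $\rho_{ji}(z)\le MT$, and the largest level in $\mathcal R$ clips nothing. Since $\sum_iz_i\,\mathbb E_j\rho_{ji}(z)=1$ and $\|z\|_1\le3/2$, the set $\mathcal I$ is nonempty. On $\mathcal I$ we have $\mu_\alpha\in[-1,1/2)$. Therefore

$$
|\mu_\alpha-\beta(r)|\le2,\qquad|\xi^t_\alpha|\le\tfrac14, \tag{3.2}
$$

and all weights remain positive.

**Remark 3.1.** Several ingredients of Algorithm 2 have precedents. The product update is Prod [5], which Soft-Bayes [21] applies to the logarithmic loss. Weighting experts by their learning rates and copying them over a grid of rates follows [9, 17]. Gradient truncation is used for positive linear programs in [1]. Spreading a frozen gradient over the nonzero entries of the sampled row is related to sparse SVRG [20]. The momentum estimator of [8] is not needed, since one pass gives the frozen gradient exactly.

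### 3.2 Global convergence of NG-CR

The first result makes no assumption on how $A$ was generated.

**Theorem 3.1.** *Let $T\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output $\hat x\in\Delta_M$ of Algorithm 1 satisfies*

$$
f(\hat x)\le f(u)+\frac{500\,k(u)\,L\,\big(4L+\log(1/\delta)\big)}{T}
$$

*simultaneously for all $u\in\Delta_M$ with $f(u)<\infty$. The expected running time is $\mathcal O\big(L^3|A|(1+T/n)\big)$. The working memory beyond the input is $\mathcal O(ML)$.*

**Remark 3.2.** If a minimizer has $k(u)\le k$, then $T=\tilde{\mathcal O}(k/\varepsilon)$ gives the last row of Table 1. Because $k(u)\le n$, this is never worse than the EM bound by more than logarithmic factors. The comparator need not be a minimizer, which is essential for Theorem 3.2.

**Remark 3.3.** Linear time is necessary at accuracy of order $k/n$. Let all entries of $A$ equal $1$, except for one uniformly placed entry equal to $10$, in column $i$. The minimizer is the vertex $e_i$, so $k=1$. Error at most $1/(2n)$ forces $1+9x_i\ge10e^{-1/2}$, and hence $x_i>1/2$. Identifying $i$ with probability $2/3$ requires reading $\Omega(nM)$ entries.

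### 3.3 Statistical accuracy of NG-CR

Now let $Y_1,\dots,Y_n$ be i.i.d. with density $p_0$. Let $\mathcal P=\{p_x:x\in\Delta_M\}$, and let $h(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. The bracketing entropy $H(t)$ is the logarithm of the least number of brackets $[\underline p,\overline p]$ with $h(\underline p,\overline p)\le t$ that cover $\mathcal P$.

**Definition 3.1.** A number $\varepsilon_n\in[n^{-1/2},1]$ is an *entropy rate* for $\mathcal P$ if $\varepsilon=\varepsilon_n$ satisfies

$$
\int_{\varepsilon^2/2^8}^{\sqrt2\,\varepsilon}\sqrt{H(t/c_3)}\,dt\le c_4\sqrt n\,\varepsilon^2, \tag{3.3}
$$

where $c_3,c_4$ are the absolute constants of Lemma 4.7.

This is the classical rate guarantee for the exact maximum likelihood estimator [27]. We allow the true density to lie outside $\mathcal P$, as happens when a continuous mixture is discretized.

**Assumption 3.1.** The approximation error $\varepsilon_{\mathrm{bias}}:=\min_{x\in\Delta_M}\mathrm{KL}(p_0\,\|\,p_x)$ is finite.

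**Theorem 3.2.** *Suppose Assumption 3.1 holds. Let $\lambda=\log(enM)$, and run Algorithm 1 with $T=\lceil n\lambda^5\rceil$. Given $A$, its expected running time is $\mathcal O(\lambda^8|A|)$. For every entropy rate $\varepsilon_n$ of $\mathcal P$,*

$$
\mathbb E\,h^2(p_0,p_{\hat x})\lesssim\varepsilon_n^2+\varepsilon_{\mathrm{bias}}\log n .
$$

**Remark 3.4.** For univariate Gaussian location mixtures on a fixed bounded interval, $H(t)=\mathcal O(\log^2(1/t))$ [10]. Hence $\varepsilon_n^2=\mathcal O((\log n)^2/n)$, however fine the grid is. If $H(t)=\mathcal O(t^{-\gamma})$ with $0<\gamma<2$, then $\varepsilon_n^2=\mathcal O(n^{-2/(2+\gamma)})$. Up to logarithms, the EM bound needs $n$ and $n^{2/(2+\gamma)}$ passes to reach these accuracies. NG-CR handles both cases with the same parameters and polylogarithmically many passes.

## 4 Proofs of Main Theorems

We begin with the required lemmas. Lemma 4.3 analyzes the sub-problem, and Lemma 4.4 is a gradient dominance property for clipped gradients. Lemmas 4.5 and 4.6 construct the comparator for Theorem 3.2. Lemma 4.7 is quoted from the literature, and the others are proved in Section 6.

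**Lemma 4.1.** *If $u\in\Delta_M$ and $f(u)<\infty$, then $1\le k(u)\le\min\{\|u\|_0,\operatorname{rank}A\}$.*

**Lemma 4.2.** *In Algorithm 2, the process $\Phi_t=\sum_{(i,R)\in\mathcal I}R\,v^t_{(i,R)}$ is a positive supermartingale with $\Phi_1=|\mathcal I|$.*

**Lemma 4.3.** *Let $z$ satisfy (3.1), let $y=\text{NG-Prod}(z)$, and let $z^+\ge\frac34z+\frac14y$. For any $\ell>0$, with probability at least $1-4MLe^{-\ell}$, every $\alpha=(i,R)\in[M]\times\mathcal R$ satisfies*

$$
\mathbb E_j\left[b_{j\alpha}(z)\left(1-\frac{\langle a_j,z\rangle}{\langle a_j,z^+\rangle}\right)\right]\ge\frac{g_\alpha(z)-1}{4}-\frac{12R\ell}{T}. \tag{4.1}
$$

**Remark 4.1.** Inequality (4.1) is the clipped counterpart of (2.1). Its error is of order $1/T$, with no term of order $1/\sqrt T$. The reason is that the sampling variance is proportional to the squared residual $\beta^2$, and the damping of the outer step pays for it. This is where the idea of [8] is used.

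To measure progress, define

$$
\Lambda_R(\rho)=\min\{\rho,R\}+R\log_+(\rho/R),\qquad\rho\ge0.
$$

This function is concave and continuously differentiable, with $\Lambda_R(\rho)\le\rho$ and $\rho\Lambda_R'(\rho)=\min\{\rho,R\}$.

Fix $u\in\Delta_M$ with $f(u)<\infty$, and put $m_i=\max_ja_{ji}/\langle a_j,u\rangle$, so that $\sum_iu_im_i=k(u)$. Let $R_i$ be the smallest element of $\mathcal R$ that is at least $\min\{2Lm_i,MT\}$. Then $R_i\le1+4Lm_i$, and Lemma 4.1 gives

$$
\sum_iu_iR_i\le5L\,k(u). \tag{4.2}
$$

Define

$$
G(z)=\sum_iu_i\,g_{(i,R_i)}(z)-1,\qquad W(z)=\sum_iu_i\,\mathbb E_j\Lambda_{R_i}\big(\rho_{ji}(z)\big)-1 .
$$

**Lemma 4.4.** *If $z$ satisfies (3.1), then $f(z)-f(u)\le G(z)\le W(z)$. If in addition $f(z)\ge f(u)$, then $W(z)\le2L\,G(z)$.*

**Lemma 4.5.** *Suppose $\mathcal P$ is a union of $\mathcal N$ sets of Hellinger diameter at most $\sigma>0$. For every $x\in\Delta_M$ there is $u^\circ\in\Delta_M$ with*

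$$
\|u^\circ\|_0\le1+8\log\big(\mathcal N(1+1/\sigma)\big),\qquad h(p_x,p_{u^\circ})\le96\,\sigma\log M .
$$

**Remark 4.2.** The proof uses Beck's pigeonhole method of partial coloring [4]. See [24] for the use of discrepancy in approximate Carathéodory theorems.

In the statistical setting, write

$$
Z(x)=\frac1n\sum_{j=1}^n\log\frac{p_0(Y_j)}{p_x(Y_j)},
$$

so that $Z(x)-Z(u)=f(x)-f(u)$.

**Lemma 4.6.** *Suppose Assumption 3.1 holds. Fix $u^\circ\in\Delta_M$ and let $h_\circ=h(p_0,p_{u^\circ})$. There is a data-dependent $u\in\Delta_M$, with $f(u)<\infty$ almost surely, such that*

$$
\mathbb E\|u\|_0\le\|u^\circ\|_0+4nh_\circ^2,\qquad\mathbb E\max\{Z(u),0\}\le4h_\circ^2(3+\log n)+\varepsilon_{\mathrm{bias}}+\frac1n .
$$

**Lemma 4.7** ([27, Theorem 1])**.** *There are absolute constants $c_1,\dots,c_4>0$ with the following property. For any density $p_0$, any class of densities $\mathcal P$ with bracketing entropy $H$, and any $\varepsilon>0$ satisfying (3.3),*

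$$
\mathbb P\left\{\sup_{p\in\mathcal P:\ h(p,p_0)\ge\varepsilon}\ \prod_{j=1}^n\frac{p(Y_j)}{p_0(Y_j)}\ge e^{-c_1n\varepsilon^2}\right\}\le4e^{-c_2n\varepsilon^2}.
$$

**Proof of Theorem 3.1.** Set $\ell=4L+\log(1/\delta)$, and apply Lemma 4.3 to each outer iteration conditionally on the past. We have $S\le17L^2$, $M\le e^{L-1}/2$ and $L\le e^{L-1}$. The total failure probability is therefore at most

$$
68ML^3e^{-\ell}\le34e^{-4}\delta\le\delta .
$$

We work on the event that (4.1) holds in all iterations. This event does not depend on $u$.

Fix $u$, and let $\theta_j=\langle a_j,z^s\rangle/\langle a_j,z^{s+1}\rangle$, so that $\rho_{ji}(z^{s+1})=\theta_j\rho_{ji}(z^s)$. By concavity,

$$
\Lambda_R\big(\rho_{ji}(z^{s+1})\big)\le\Lambda_R\big(\rho_{ji}(z^s)\big)-b_{j,(i,R)}(z^s)\,(1-\theta_j).
$$

Take $R=R_i$, average over $j$, and sum with weights $u_i$. By (4.1) and (4.2),

$$
W(z^{s+1})\le W(z^s)-\frac14G(z^s)+\frac{60L\ell\,k(u)}{T}. \tag{4.3}
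$$

Let $\varepsilon=480L\ell\,k(u)/T$, and suppose that $f(z^s)-f(u)>\varepsilon$ for all $s\le S+1$. Lemma 4.4 then gives $\varepsilon<G(z^s)\le W(z^s)\le2LG(z^s)$ for all these $s$. Hence (4.3) implies

$$
W(z^{s+1})\le W(z^s)-\frac18G(z^s)\le\Big(1-\frac1{16L}\Big)W(z^s).
$$

Since $z^1\ge\mathbf 1/M$, we have $W(z^1)\le M$. Consequently

$$
W(z^{S+1})\le Me^{-S/(16L)}\le Me^{-L}<\frac1T\le\varepsilon,
$$

which is a contradiction. Thus $\min_sf(z^s)\le f(u)+\varepsilon$. The final normalization adds $\log(1+1/T)\le1/T$, and the error bound follows.

It remains to count operations. Computing $f(z)$ and all the $g_\alpha$ costs $\mathcal O(L|A|)$. An inner step changes only the weights $v_{(i,R)}$ with $a_{j_ti}>0$. If $\|v^t\|_1$ is maintained as a scalar, then computing $r^t_{j_t}$ and updating the weights costs $\mathcal O(L\|a_{j_t}\|_0)$. The expectation of this cost is $\mathcal O(L|A|/n)$.

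To obtain $\sum_tw^t$, maintain the running sum of $1/\|v^t\|_1$. Just before $v_\alpha$ changes, and once at the end, add to the accumulator of $\alpha$ the current $v_\alpha$ times the growth of that sum since the last change of $v_\alpha$. This is exact and changes the cost by a constant factor. Multiplying by $S=\mathcal O(L^2)$ gives the time bound. Only a constant number of scalars is stored for each $\alpha$. ∎

**Proof of Theorem 3.2.** Let $x^*$ attain $\varepsilon_{\mathrm{bias}}$. Since $h^2\le\mathrm{KL}$, we have $h^2(p_0,p_{x^*})\le\varepsilon_{\mathrm{bias}}$. We first construct a data-dependent $u$ with

$$
\mathbb E\,k(u)\lesssim n\lambda^3\varepsilon_n^2+n\varepsilon_{\mathrm{bias}},\qquad\mathbb E\max\{Z(u),0\}\lesssim\varepsilon_n^2+\varepsilon_{\mathrm{bias}}\log n. \tag{4.4}
$$

If $\varepsilon_n>\lambda^{-3/2}$, apply Lemma 4.6 with $u^\circ=x^*$. Lemma 4.1 gives $k(u)\le n\le n\lambda^3\varepsilon_n^2$, so (4.4) holds.

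Otherwise let $t_0=\varepsilon_n\lambda^{-3/2}$, which lies in $[\varepsilon_n^2,\varepsilon_n]$. Restrict the integral in (3.3) to $[t_0/2,t_0]$. Since $H$ is nonincreasing,

$$
H(t_0/c_3)\le4c_4^2\,n\varepsilon_n^4/t_0^2=4c_4^2\,n\lambda^3\varepsilon_n^2 .
$$

The densities within a bracket of size $\sigma=t_0/c_3$ form a set of Hellinger diameter at most $\sigma$. Also $\log(1+1/\sigma)\lesssim\lambda$, because $\varepsilon_n\ge n^{-1/2}$. Applying Lemma 4.5 to $x^*$ gives $u^\circ$ with

$$
\|u^\circ\|_0\lesssim n\lambda^3\varepsilon_n^2,\qquad h^2(p_0,p_{u^\circ})\lesssim\varepsilon_{\mathrm{bias}}+\varepsilon_n^2/\lambda .
$$

Lemma 4.6 and the bound $k(u)\le\|u\|_0$ now give (4.4).

Next apply Theorem 3.1, conditionally on the data, with $\delta=1/n$. Here $L\lesssim\lambda$, which also gives the stated running time. For an absolute constant $C$, with probability at least $1-1/n$,

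$$
Z(\hat x)\le\Theta:=\max\{Z(u),0\}+\frac{C\,k(u)}{n\lambda^3}.
$$

By (4.4), $\mathbb E\Theta\lesssim\varepsilon_n^2+\varepsilon_{\mathrm{bias}}\log n$.

Condition (3.3) holds for every $\varepsilon=c\,\varepsilon_n\le\sqrt2$ with $c\ge1$. Indeed, substituting $t=ct'$ and using the monotonicity of $H$ bounds its left-hand side by $c$ times the value at $\varepsilon_n$. For such $\varepsilon$, Lemma 4.7 gives

$$
\mathbb P\{h(p_0,p_{\hat x})\ge\varepsilon\}\le4e^{-c_2n\varepsilon^2}+\mathbb P\{\Theta>c_1\varepsilon^2\}+\frac1n .
$$

Since $h^2\le2$, integrating with respect to $\varepsilon^2$ over $[\varepsilon_n^2,2]$ yields

$$
\mathbb E\,h^2(p_0,p_{\hat x})\le\varepsilon_n^2+\frac4{c_2n}+\frac{\mathbb E\Theta}{c_1}+\frac2n\lesssim\varepsilon_n^2+\varepsilon_{\mathrm{bias}}\log n .\qquad∎
$$

## 5 Conclusions

For every finite dictionary, NG-CR reaches the entropy rate of nonparametric maximum likelihood in time nearly linear in the size of the likelihood matrix. Its cost is governed by the effective number of components of a good mixture. It requires no conditioning of the Fisher matrix and no bound on likelihood ratios.

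Several questions remain. The logarithmic factors have not been optimized and no experiments are reported, so we make no claim about practical speed. The benchmark in Theorem 3.2 is the entropy rate, which need not be the minimax rate for every dictionary. The dictionary must be listed explicitly, and a grid may be exponentially large in the dimension of the mixing parameter. Finally, NG-CR revisits the data, and we do not know whether the same rate is attainable in a single pass.

## 6 Proofs of Technical Lemmas

### 6.1 Proof of Lemma 4.1

Let $B_{ji}=u_ia_{ji}/\langle a_j,u\rangle$. The rows of $B$ are probability vectors, and its columns vanish outside the support of $u$. Hence $1\le k(u)\le\|u\|_0$.

For each $i$, choose $j(i)\in\arg\max_jB_{ji}$. Define $\Pi\in\{0,1\}^{M\times n}$ by $\Pi_{ij}=1$ if and only if $j=j(i)$. Then $B\Pi$ is a square row-stochastic matrix with trace $k(u)$. Its eigenvalues have modulus at most $1$, and at most $\operatorname{rank}(B\Pi)\le\operatorname{rank}A$ of them are nonzero. Therefore $k(u)\le\operatorname{rank}A$. ∎

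### 6.2 Proof of Lemma 4.2

Positivity follows from (3.2), and $\Phi_1=|\mathcal I|$ by the initialization. The update gives

$$
\Phi_{t+1}-\Phi_t=\frac{\|v^t\|_1}{8}\left(\sum_{\alpha\in\mathcal I}w^t_\alpha b_{j_t\alpha}\mu_\alpha-r^t_{j_t}\,\beta(r^t_{j_t})\right).
$$

Let $\mathbb E_t$ denote expectation over $j_t$ given the past. Since $g_\alpha\mu_\alpha=(g_\alpha-1)/2$ and $\sum_\alpha w^t_\alpha g_\alpha=\mathbb E_jr^t_j$, we obtain

$$
\mathbb E_t[\Phi_{t+1}-\Phi_t]=\frac{\|v^t\|_1}{8}\,\mathbb E_j\left[\frac{r^t_j-1}{2}-r^t_j\beta(r^t_j)\right]=-\frac{\|v^t\|_1}{16}\,\mathbb E_j\frac{(r^t_j-1)^2}{r^t_j+1}\le0 .\qquad∎
$$

### 6.3 Proof of Lemma 4.3

First let $\alpha\notin\mathcal I$, so that $g_\alpha<1/3$. Since $z^+\ge\frac34z$, the left-hand side of (4.1) is at least $-g_\alpha/3\ge-1/9$. The right-hand side is at most $-1/6$, so (4.1) holds.

For $\alpha\in\mathcal I$, define

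$$
Q_\alpha=\prod_{t=1}^T\frac{(1+\xi^t_\alpha)^{-1}}{\mathbb E_t\big[(1+\xi^t_\alpha)^{-1}\big]} .
$$

This variable is positive with mean $1$. By Lemma 4.2, $\mathbb E\Phi_{T+1}\le|\mathcal I|\le2ML$. Markov's inequality and a union bound show that, with probability at least $1-4MLe^{-\ell}$,

$$
\Phi_{T+1}\le e^\ell\qquad\text{and}\qquad Q_\alpha\le e^\ell\ \text{ for all }\alpha\in\mathcal I .
$$

Work on this event and fix $\alpha=(i,R)\in\mathcal I$. We have $\prod_t(1+\xi^t_\alpha)=Rv^{T+1}_\alpha\le e^\ell$. Multiply this by $Q_\alpha\le e^\ell$ and take logarithms to get

$$
-2\ell\le\sum_{t=1}^T\log\mathbb E_t\big[(1+\xi^t_\alpha)^{-1}\big]\le\sum_{t=1}^T\mathbb E_t\Big[-\xi^t_\alpha+\tfrac43(\xi^t_\alpha)^2\Big].
$$

The second inequality uses $\log c\le c-1$, the identity $(1+\xi)^{-1}=1-\xi+\xi^2/(1+\xi)$, and (3.2).

Put $\beta^t_j=\beta(r^t_j)$ and $D^t_j=\mu_\alpha-\beta^t_j$. Since $b_{j\alpha}^2\le Rb_{j\alpha}$, the last display implies

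$$
\frac1T\sum_{t=1}^T\mathbb E_j\Big[b_{j\alpha}\Big(D^t_j-\tfrac16(D^t_j)^2\Big)\Big]\le\frac{16R\ell}{T}. \tag{6.1}
$$

Let $\mathbb E'$ denote the average over pairs $(t,j)$ with probability weights $b_{j\alpha}/(g_\alpha nT)$, and set $\bar D=\mathbb E'D$. Because $\mu_\alpha$ is frozen, $D$ and $\beta$ have the same variance under $\mathbb E'$. Hence $\mathbb E'D^2\le\bar D^2+\mathbb E'\beta^2$, and (6.1) gives

$$
\bar D\le\frac16\bar D^2+\frac16\mathbb E'\beta^2+\frac{16R\ell}{Tg_\alpha}.
$$

If $\bar D>0$, then $\bar D^2\le2\bar D$ by (3.2), and rearranging yields

$$
\bar D\le\frac14\mathbb E'\beta^2+\frac{24R\ell}{Tg_\alpha}. \tag{6.2}
$$

If $\bar D\le0$, then (6.2) is immediate.

The damping now absorbs the term $\mathbb E'\beta^2$. For $r\ge0$ and $\beta=\beta(r)\in[-1,1)$,

$$
\beta+\frac{\beta^2}{4}\le\beta+\frac{\beta^2}{2-\beta}=\frac{2\beta}{2-\beta}=2\Big(1-\frac4{3+r}\Big).
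$$

Substitute $\bar D=\mu_\alpha-\mathbb E'\beta$ into (6.2) and multiply by $g_\alpha/2$. With $\bar r_j=\frac1T\sum_tr^t_j$, this gives

$$
\frac{g_\alpha-1}{4}-\frac{12R\ell}{T}\le\mathbb E_j\left[b_{j\alpha}\cdot\frac1T\sum_{t=1}^T\Big(1-\frac4{3+r^t_j}\Big)\right]\le\mathbb E_j\left[b_{j\alpha}\Big(1-\frac4{3+\bar r_j}\Big)\right],
$$

where the last step is Jensen's inequality. Clipping only decreases ratios, so $\bar r_j\le\langle a_j,y\rangle/\langle a_j,z\rangle$. Therefore $(3+\bar r_j)/4\le\langle a_j,z^+\rangle/\langle a_j,z\rangle$, and (4.1) follows. ∎

### 6.4 Proof of Lemma 4.4

Write $\rho_{ji}=\rho_{ji}(z)$, and define

$$
q_j=\frac{\langle a_j,u\rangle}{\langle a_j,z\rangle}=\sum_iu_i\rho_{ji},\qquad\tilde q_j=\sum_iu_i\min\{\rho_{ji},R_i\}.
$$

Then $f(z)-f(u)=\mathbb E_j\log q_j$ and $G(z)=\mathbb E_j\tilde q_j-1$. Moreover, $0<q_j\le MT$ and $\rho_{ji}\le\min\{m_iq_j,MT\}$. There are two cases.

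- If $q_j\le2L$, then $\rho_{ji}\le R_i$ for every $i$. Hence $\tilde q_j=q_j$ and $\tilde q_j-1-\log q_j\ge0$.
- If $q_j>2L$, then $(2L/q_j)\rho_{ji}\le\min\{\rho_{ji},R_i\}$ for every $i$, so $\tilde q_j\ge2L$. Since $1+\log q_j\le L$, we get $\tilde q_j-1-\log q_j\ge\tilde q_j/2$.

Let $\Xi=\mathbb E_j\big[\tilde q_j\,\mathbb 1\{q_j>2L\}\big]$. Averaging the two cases gives

$$
G(z)-\big(f(z)-f(u)\big)\ge\Xi/2\ge0. \tag{6.3}
$$

Next,

$$
W(z)-G(z)=\mathbb E_j\sum_iu_iR_i\log_+(\rho_{ji}/R_i)\ge0 .
$$

A summand is nonzero only when $\rho_{ji}>R_i$. In that case $q_j>2L$, $R_i=\min\{\rho_{ji},R_i\}$, and $\log(\rho_{ji}/R_i)\le\log(MT)=L-1$. Thus $W(z)-G(z)\le(L-1)\Xi$.

If $f(z)\ge f(u)$, then (6.3) gives $\Xi\le2G(z)$. Hence $W(z)\le(2L-1)G(z)\le2LG(z)$. ∎

### 6.5 Proof of Lemma 4.5

If $\sigma\ge1/6$, any vertex of $\Delta_M$ works, because $h\le\sqrt2\le16\log2$. Assume $\sigma<1/6$, and let $K=\mathcal N(1+1/\sigma)$. We claim that any $x\in\Delta_M$ with support size $m>8\log K$ can be replaced by a point of $\Delta_M$ with support size at most $7m/8$, at Hellinger distance at most $12\sigma$.

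Let $I$ be the support of $x$. For $\tau\in\{0,1\}^I$, define $x^\tau_i=(1+\tau_i)x_i$ on $I$ and $x^\tau_i=0$ elsewhere. Its mass $c_\tau=\|x^\tau\|_1$ lies in $[1,2]$, and $p_{x^\tau}\le2p_x$.

Cover $[1,2]$ by $\lceil1/\sigma\rceil$ intervals of length $\sigma$. Classify each $\tau$ by an interval containing $c_\tau$ and by one of the $\mathcal N$ sets containing $p_{x^\tau}/c_\tau$. There are at most $K$ classes, so some class has more than $2^me^{-m/8}$ elements.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements. The class therefore contains $\tau,\tau'$ that differ in more than $m/4$ coordinates. After exchanging them if necessary, $\tau_i-\tau_i'=-1$ in more than $m/8$ coordinates. The vector

$$
x'=x+x^\tau-x^{\tau'}
$$

is then nonnegative and has support size at most $7m/8$.

Since $\tau$ and $\tau'$ are in the same class,

$$
\big\|\sqrt{p_{x^\tau}}-\sqrt{p_{x^{\tau'}}}\big\|_2\le\sqrt{c_\tau}\,\sigma+\big|\sqrt{c_\tau}-\sqrt{c_{\tau'}}\big|\le\sqrt2\,\sigma+\frac\sigma2\le2\sigma .
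$$

Where $p_x=0$, all the functions involved vanish. Where $p_x>0$,

$$
\big|\sqrt{p_{x'}}-\sqrt{p_x}\big|\le\frac{|p_{x^\tau}-p_{x^{\tau'}}|}{\sqrt{p_x}}\le2\sqrt2\,\big|\sqrt{p_{x^\tau}}-\sqrt{p_{x^{\tau'}}}\big| .
$$

Hence $\|\sqrt{p_{x'}}-\sqrt{p_x}\|_2\le6\sigma<1$, and in particular $x'\ne0$. Normalizing $x'$ moves $\sqrt{p_{x'}}$ by $\big|1-\|\sqrt{p_{x'}}\|_2\big|\le6\sigma$. This proves the claim.

Apply the claim repeatedly until the support size is at most $8\log K$. This takes at most $\log M/\log(8/7)\le8\log M$ rounds, and the triangle inequality completes the proof. ∎

### 6.6 Proof of Lemma 4.6

Let $x^*$ attain $\varepsilon_{\mathrm{bias}}$, and define

$$
\phi_j=\sqrt{\frac{p_{u^\circ}(Y_j)}{p_0(Y_j)}},\qquad\zeta_j=\frac{p_{x^*}(Y_j)}{p_0(Y_j)},\qquad\omega(\zeta)=\zeta-1-\log\zeta\ge0 .
$$

Then $\zeta_j>0$ almost surely, and

$$
\mathbb E(1-\phi_j)=\frac{h_\circ^2}{2},\qquad\mathbb E(1-\phi_j)^2\le h_\circ^2,\qquad\mathbb E\,\omega(\zeta_j)\le\varepsilon_{\mathrm{bias}} .
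$$

Let $\mathcal B=\{j:\phi_j<1/2\}$. Markov's inequality gives $\mathbb E|\mathcal B|\le4nh_\circ^2$. For $j\in\mathcal B$, choose $i(j)\in\arg\max_ip_i(Y_j)$, and set

$$
u=\frac{u^\circ+\frac1n\sum_{j\in\mathcal B}e_{i(j)}}{1+|\mathcal B|/n}\in\Delta_M .
$$

The bound on $\mathbb E\|u\|_0$ follows. To bound $Z(u)$, we treat the two kinds of observations separately.

For $j\notin\mathcal B$, the inequality $-\log\phi\le(1-\phi)+(1-\phi)^2$, valid for $\phi\ge1/2$, gives

$$
\log\frac{p_0(Y_j)}{p_u(Y_j)}\le\frac{|\mathcal B|}{n}+2(1-\phi_j)+2(1-\phi_j)^2 .
$$

For $j\in\mathcal B$, we have $p_{i(j)}(Y_j)\ge p_{x^*}(Y_j)$ and $-\log\zeta_j\le1+\omega(\zeta_j)$. Therefore

$$
\log\frac{p_0(Y_j)}{p_u(Y_j)}\le\frac{|\mathcal B|}{n}+\log n+1+\omega(\zeta_j).
$$

In particular $f(u)<\infty$. Since $1-\phi_j>0$ on $\mathcal B$ and $\omega\ge0$, averaging gives

$$
Z(u)\le\frac{|\mathcal B|}{n}(2+\log n)+\frac1n\sum_j\omega(\zeta_j)+\frac2n\sum_j(1-\phi_j)^2+\left|\frac2n\sum_j(1-\phi_j)\right| .
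$$

The right-hand side is nonnegative, so it also bounds $\max\{Z(u),0\}$. Its first three terms have expectations at most $4h_\circ^2(2+\log n)$, $\varepsilon_{\mathrm{bias}}$ and $2h_\circ^2$. By independence, the last term has expectation at most $h_\circ^2+2h_\circ/\sqrt n\le2h_\circ^2+1/n$. Adding these bounds proves the lemma. ∎
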